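# A Sharp Threshold for Oracle-Efficient Estimation of Regional Treatment Effects in Stratified Trials with Normal Outcomes

Claude

*Autonomous unpublished manuscript*

## Summary

A regional treatment effect can be estimated more precisely by pooling regions wherever the interactions with region are null. Zhang, Shao, Zhang and Liu (2026) show that the adaptive lasso matches an oracle who knows the null interactions, provided the coefficients are fixed. They ask what happens when some are small. We determine how small the non-null interactions can be if any estimator is to match the oracle.

The setting is a balanced two-region trial with normal outcomes, known variance, and one interaction for each of $m$ treatment-by-stratum cells. At most $s$ interactions are non-null, where $s^2/m\to\infty$, and each of these is at least $\gamma$ standard errors from zero. We prove an all-or-nothing transition at $\gamma^2=\kappa^*\log(s^2/m)$. Above it, one estimator is asymptotically equivalent to the oracle, uniformly in the parameters. Below it, no estimator has asymptotically smaller worst-case mean squared error than the local estimator.

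The constant $\kappa^*$ depends on the growth rate of $s$ and solves an extremal problem for subharmonic functions. It lies in $[1/\pi,4/\pi^2)$ and equals $1/\pi$ when $s=m^{1/2+o(1)}$. Cellwise rules that give the other region a nonnegative weight need the constant 1. The adaptive lasso with nonrandom tuning needs $\gamma^2$ of order at least $s^2/m$.

## 1. Introduction

A regulator reviewing a multi-regional clinical trial is chiefly concerned with the treatment effect in one region, which may supply only a modest share of the patients. Zhang, Shao, Zhang and Liu (2026), henceforth ZSZL, estimate this effect by g-computation (GC) from a regression model with region interactions. Following Zhang, Han and Zhang (2026), they select the interactions with the adaptive lasso (Zou, 2006). The resulting GC-lasso estimator is asymptotically equivalent to an oracle estimator that is told which interactions vanish. Their analysis holds the model and its coefficients fixed, and they leave small nonzero interactions as an open problem.

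Some separation from zero is needed. Oracle properties do not hold uniformly (Leeb and Pötscher, 2008), and in a normal model with one possible bias, a gain at zero bias must be paid for elsewhere (Bickel, 1983; Armstrong, Kline and Sun, 2023). We ask how much separation is needed when there are many interactions. The regional effect is an average over strata, so biases that are negligible within each stratum can add up to more than its standard error.

The closest earlier results concern $m$ normal means of which at most $s$ are nonzero. Without separation, the minimax squared error for their sum has order $s^2\log(1+m/s^2)$, so sparsity stops improving the rate at $s\asymp\sqrt m$ (Collier, Comminges and Tsybakov, 2017). With separation, Butucea et al. (2018) place the threshold for exact recovery of the nonzero set at $\sqrt{2\log(m-s)}+\sqrt{2\log s}$. Ndaoud (2019) shows that, for $s=o(m)$, oracle risk for the whole vector needs only about $\sqrt{2\log(m/s)}$, and hence does not require exact recovery. Biases add in squares for the vector but add linearly for the sum, so these results leave open the separation needed for an average effect.

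In this article we find that separation for a balanced two-region trial with normal outcomes and known variance. The lower bound applies to all estimators, and an estimator defined by a convex program matches it. When a fixed small fraction of the interactions is non-null, the required sample size is asymptotically less than one nineteenth of that needed for exact recovery. The estimator achieves this by giving the other region a *negative* weight at some values of the observed regional difference, so that biases cancel.

Several ideas in the proofs come from earlier work. Oscillating kernels are used to estimate the proportion of null effects by Jin (2008) and Cai and Jin (2010). Wu and Yang (2019) exploit a gap in the parameter space through Chebyshev polynomials. The duality between approximation and pairs of priors goes back to Lepski, Nemirovski and Spokoiny (1999), and Polyanskiy and Wu (2019) combine it with complex analysis. We pass from subharmonic to entire functions in the manner of Demailly (1992).

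Section 2 gives the estimator and the results, Section 3 compares sample size requirements, and Section 4 discusses limitations. All proofs are in the appendix.

## 2. Methodology

Consider a two-arm trial in regions $R=0$ and $R=1$, where region 0 is of interest. Baseline covariates define $m/2$ strata that are equally frequent in region 0. Crossing strata with treatment gives $m$ cells. Put $e_j=1$ for experimental cells and $e_j=-1$ for control cells. Each cell has $n_r$ subjects from region $r$. These numbers may depend on $m$, but $\rho=n_1/(n_0+n_1)\in(0,1)$ is fixed. Outcomes are independent and normal, with known variance $\sigma^2$ and mean

$$
\mathrm E(Y\mid R,\text{cell }j)=\alpha_j+I(R=1)\beta_j,\qquad j=1,\dots,m. \tag{1}
$$

This is the saturated linear case of the ZSZL working model, written with cell indicators as regressors. In this coding, a null interaction means that the regions agree in one cell. The target is $\delta=(2/m)\sum_je_j\alpha_j$, and the null set is $\mathcal I=\{j:\beta_j=0\}$.

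Let $\overline Y_{rj}$ be the average outcome in region $r$ and cell $j$, and define

$$
\tau^2=\sigma^2(n_0^{-1}+n_1^{-1}),\qquad \theta_j=\beta_j/\tau,\qquad X_j=(\overline Y_{1j}-\overline Y_{0j})/\tau\sim N(\theta_j,1).
$$

The pooled cell average $\overline Y_{0j}+\rho\tau X_j$ is independent of $X_j$. The local estimator $\widehat\delta^{\text{local}}=(2/m)\sum_je_j\overline Y_{0j}$ is normal with mean $\delta$ and variance $V=4\sigma^2/(mn_0)$. The oracle estimator $\widehat\delta^{\text{oracle}}$ uses the pooled average instead in each cell of $\mathcal I$. It is normal with mean $\delta$ and variance $V(1-\rho|\mathcal I|/m)$.

Let $\Theta(s,\gamma)$ be the set of parameters for which at most $s$ of the $\theta_j$ are nonzero and each nonzero one satisfies $|\theta_j|\ge\gamma$. The $\alpha_j$ are unrestricted. We say that $\widehat\delta$ *attains the oracle* if

$$
\sup_{\Theta(s,\gamma)}\mathrm E(\widehat\delta-\widehat\delta^{\text{oracle}})^2/V\to0\qquad\text{as }m\to\infty.
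$$

For a nonrandom odd function $g$, which may depend on $m$, consider the cellwise rule

$$
\widehat\delta_g=\widehat\delta^{\text{local}}+\frac{2\rho\tau}{m}\sum_{j=1}^me_jg(X_j). \tag{2}
$$

It gives $\overline Y_{1j}$ the weight $\rho g(X_j)/X_j$ in cell $j$. Complete pooling is $g(x)=x$, and test-then-pool is $g(x)=xI(|x|\le t)$. GC-lasso with tuning parameter $\lambda$ minimizes $(X_j-\theta_j)^2/2+\lambda|\theta_j/X_j|$ in each cell, which gives $g(x)=x\min(1,\lambda/x^2)$.

Write $\mathrm E_\theta$ for expectation under $X\sim N(\theta,1)$. We have

$$
(\widehat\delta_g-\widehat\delta^{\text{oracle}})/\sqrt V=\sqrt{\rho/m}\,\sum_je_j\{g(X_j)-I(j\in\mathcal I)X_j\}.
$$

The summands are independent, and those with $j\in\mathcal I$ have mean zero. On $\Theta(s,\gamma)$, the second moment is therefore at most $\rho\Delta(g)$, where

$$
\Delta(g)=\mathrm E_0|g(X)-X|^2+\frac sm\sup_{|\theta|\ge\gamma}\mathrm E_\theta|g(X)|^2+\frac{s^2}m\sup_{|\theta|\ge\gamma}|\mathrm E_\theta g(X)|^2. \tag{3}
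$$

This criterion is convex and does not involve the data. The proposed estimator $\widehat\delta^{\text{opt}}$ is (2), with any odd $g$ that minimizes (3) to within $1/m$.

If $s^2/m$ is bounded and $\gamma\to\infty$, test-then-pool with $t=\sqrt\gamma$ already gives $\Delta(g)\to0$. We therefore take integers $s\le m$ such that

$$
\ell:=\log(s^2/m)\to\infty,\qquad \ell^{-1}\log(m/s)\to a\in[0,\infty]. \tag{4}
$$

A fixed fraction of non-null interactions gives $a=0$. The choice $s\asymp m^b$ with $1/2<b<1$ gives $a=(1-b)/(2b-1)$, and $s=m^{1/2+o(1)}$ gives $a=\infty$.

To define the threshold, let $S_\kappa=\{x\in\mathbb R:x^2\ge\kappa\}$ for $\kappa>0$, viewed as two slits in the complex plane. Put

$$
Q_{\kappa,a}(z)=\tfrac12\min\{|z|^2,\ a+\operatorname{dist}(z,S_\kappa)^2\}.
$$

Call $\kappa$ *feasible* if there is a subharmonic function $u$ on $\mathbb C$ with

$$
u(0)=0,\qquad u\le Q_{\kappa,a}\ \text{ on }\mathbb C,\qquad u\le-\tfrac12\ \text{ on }S_\kappa. \tag{5}
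$$

Feasibility is preserved when $\kappa$ or $a$ increases. Let $\kappa^*(a)$ be the infimum of the feasible values.

The function $u$ describes the exponential size of $\theta\mapsto\mathrm E_\theta g(X)$ at the complex argument $\theta=z\sqrt\ell$. The three conditions in (5) say that the rule borrows in null cells, has controlled variance, and has negligible total bias.

**Theorem 1.** *Assume model (1) and condition (4), and let $\gamma^2=\kappa\ell$ for a fixed $\kappa>0$.*

*(a) If $\kappa>\kappa^*(a)$, then $\widehat\delta^{\text{opt}}$ attains the oracle.*

*(b) If $\kappa<\kappa^*(a)$, then for every sequence of estimators $\widehat\delta$ and every $B>0$,*

$$
\liminf_{m\to\infty}\ \sup_{\Theta(s/\gamma,\gamma)}\mathrm E\min\{(\widehat\delta-\delta)^2/V,\ B\}\ \ge\ \mathrm E\min(Z^2,B),\qquad Z\sim N(0,1).
$$

*In particular, $\inf_{\widehat\delta}\sup_{\Theta(s,\gamma)}\mathrm E(\widehat\delta-\delta)^2/V\to1$.*

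On the set $\Theta(s/\gamma,\gamma)$ in part (b), the fraction of null interactions tends to one, so the oracle has variance $\{1-\rho+o(1)\}V$. No estimator can guarantee any part of this gain. The bound holds for truncated loss, so it is not caused by rare large errors.

Part (a) also gives confidence intervals. Let $\widehat N$ count the cells with $|X_j|\le\gamma/2$. Then $\mathrm E\bigl|\widehat N-|\mathcal I|\bigr|/m\le\mathrm P(|Z|\ge\gamma/2)\to0$. The Wald interval with variance estimate $V(1-\rho\widehat N/m)$ thus has asymptotically nominal coverage and oracle length, uniformly over $\Theta(s,\gamma)$.

The next result confines the threshold to a narrow range and evaluates it at the sparse end.

**Theorem 2.** *The function $\kappa^*$ is nonincreasing, and*

$$
\frac1\pi=\kappa^*(\infty)=\lim_{a\to\infty}\kappa^*(a)\le\kappa^*(0)<\frac4{\pi^2}.
$$

Thus $0.318<\kappa^*(a)<0.406$ for every $a$. For example, minimizing (3) with $s=m$ and $\gamma^2=0.41\log m$ gives one estimator that attains the oracle for every null pattern with this separation.

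We finally consider rules that select or downweight the external data cell by cell.

**Proposition 3.** *Assume model (1) and condition (4). Let $g$ be nonrandom and odd, with $g(x)\ge0$ for $x>0$. Suppose that $\limsup\mathrm E(\widehat\delta_g-\delta)^2/V<1$ when all interactions are null. Then*

$$
\sup_{\Theta(s,\gamma)}\mathrm E(\widehat\delta_g-\delta)^2/V\to\infty
$$

*in each of the following cases:*

*(a) $\gamma^2=\kappa\ell$ with $0<\kappa\le1$;*

*(b) $\widehat\delta_g$ is GC-lasso, $\gamma\to\infty$ and $\gamma^2=o(s^2/m)$.*

*If $\gamma^2=\kappa\ell$ with $\kappa>1$, test-then-pool with $t=\sqrt\gamma$ attains the oracle.*

Hence, for $\kappa^*(a)<\kappa\le1$, a rule of the form (2) can attain the oracle, but only by using negative weights.

## 3. Illustration

Suppose the regions are of equal size and at most 10% of the interactions are non-null. Then $a=0$ and $\ell\sim\log m$. If every non-null interaction has magnitude at least $\beta_{\min}$, we can take $\gamma^2=n_0\beta_{\min}^2/(2\sigma^2)$. A requirement on $\gamma^2$ is therefore a requirement on the sample size per cell. Table 1 collects these requirements.

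**Table 1.** Required squared separation, to first order as $m\to\infty$.

| Goal | Method | Required $\gamma^2$ |
|---|---|---|
| Attain the oracle | GC-lasso, nonrandom $\lambda$ | at least of order $m$ |
| Recover $\mathcal I$ exactly | Best selector (Butucea et al., 2018) | $8\log m$ |
| Attain the oracle | Best rule (2) with nonnegative weights | $\log m$ |
| Attain the oracle | $\widehat\delta^{\text{opt}}$ | $\kappa^*(0)\log m$ |
| Guarantee any fixed relative gain | Best of all estimators | $\kappa^*(0)\log m$ |

Below the last threshold, the minimax mean squared error is $\{1+o(1)\}V$. Above it, $\widehat\delta^{\text{opt}}$ has mean squared error at most $\{0.55+o(1)\}V$. Nonnegative cellwise weights need more than $\pi^2/4\approx2.47$ times the optimal sample size. Exact recovery needs more than $2\pi^2\approx19.7$ times that size.

## 4. Discussion

The oracle property of ZSZL can be extended to many small interactions in model (1), and Theorem 1 gives the exact first-order limit of that extension. Away from the threshold there is no intermediate range: either the full oracle gain is available, or no gain can be guaranteed.

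The lower bound carries over to any larger model containing (1), such as one with unknown variance or unspecified error distributions. The upper bound uses normality and a known variance, so we do not claim for $\widehat\delta^{\text{opt}}$ the model-robustness of GC-lasso. The null set and the lasso penalty both depend on the coding, and our results concern cell indicators. Proposition 3 does not cover cross-validated tuning, although Theorem 1(b) does.

We have not found a closed form for $\kappa^*(a)$ at finite $a$, and we do not treat $\kappa=\kappa^*(a)$. The results are asymptotic in $\log(s^2/m)$. Performance with the number of strata found in a typical trial would need a separate numerical study.

## Appendix: Proofs

We write $z=x+iy$, $\varphi$ for the standard normal density, and $dA$ for area measure. Positive constants $c,C$ do not depend on $m$ and may change from line to line. We use five known results.

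**(F1)** The map $g\mapsto G(z)=\int g(t)\varphi(t-z)\,dt$ is unitary from $L^2(\varphi)$ onto the Fock space $\mathcal F$ of entire functions with $\|G\|^2=\pi^{-1}\int|G|^2e^{-|z|^2}dA<\infty$ (Bargmann, 1961). For real $\theta$, $G(\theta)=\mathrm E_\theta g(X)$. Translation and uniqueness of Laplace transforms give the identity below, and Cauchy–Schwarz gives the inequality:

$$
\mathrm E_\theta|g|^2=\pi^{-1}\int|G(z)|^2e^{-|z-\theta|^2}dA,\qquad |G(z)|^2\le e^{|z-\theta|^2}\,\mathrm E_\theta|g|^2. \tag{A.1}
$$

**(F2)** The operators $T_wF(z)=F(z-w)e^{\bar wz-|w|^2/2}$, $w\in\mathbb C$, are unitary and act irreducibly on $\mathcal F$. Thus the functions $T_wF$ span a dense subspace whenever $F\ne0$ (Folland, 1989, Chapter 1).

**(F3)** There is an absolute constant $C$ such that, for every subharmonic $U$ on $\mathbb C$ with $U(0)=0$, some entire $F$ has $F(0)=1$ and $\int|F|^2e^{-2U}(1+|z|^2)^{-2}dA\le C$. This is the Ohsawa–Takegoshi theorem in the form of Ohsawa (1988).

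**(F4)** If subharmonic functions $u_m$ are locally uniformly bounded above, the upper semicontinuous regularization of $\limsup u_m$ is subharmonic or identically $-\infty$ (Ransford, 1995, Section 3.4).

**(F5)** Suppose experiments indexed by $h\in\mathbb R^2$ have log-likelihood ratios $h'Z_m-|h|^2/2+o_p(1)$, where $Z_m$ is asymptotically standard normal under $h=0$. For a unit vector $b$ and any statistics $T_m$,

$$
\sup_{H\text{ finite}}\liminf_m\max_{h\in H}\mathrm E_h\min\{(T_m-b'h)^2,B\}\ge\mathrm E\min(Z^2,B).
$$

This is the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Section 3.11).

### Proof of Theorem 1(a)

It suffices to show that $\inf_g\Delta(g)\to0$. We may allow complex functions that are not odd. Indeed, by convexity and symmetry, taking the odd part of the real part does not increase $\Delta$.

If $a=\infty$, use Theorem 2, whose proof is independent, to replace $a$ by a finite value with $\kappa^*(a)<\kappa$. In all cases we then have $a<\infty$ and $\log(m/s)\ge a\ell-o(\ell)$. Put

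$$
d(z)=\operatorname{dist}(z,S_{\gamma^2}),\qquad Q_m(z)=\tfrac12\min\{|z|^2,\ \log(m/s)+d(z)^2\}.
$$

Let $\mathcal G$ be the linear space of sequences $(G_m)$ of entire functions that satisfy, for some $c,C$ and all large $m$,

$$
|G_m(z)|\le C\exp\{Q_m(z)-c|z|^2\}\quad\text{for all }z, \tag{A.2}
$$

$$
|G_m(z)|\le C\exp(-\ell/2-c|z|^2)\quad\text{if }d(z)\le c\sqrt\ell. \tag{A.3}
$$

When the second term attains the minimum in $Q_m$, we have $d(z)\le|z|$. A bounded shift of $z$ therefore increases $Q_m$ by at most $C(1+|z|)$. It follows, after reducing $c$, that each fixed $T_w$ maps $\mathcal G$ into itself.

We first construct $(F_m)\in\mathcal G$ with $F_m(0)=1$. Choose $\epsilon>0$ such that $\kappa'=(1-2\epsilon)\kappa$ is feasible, and let $u$ satisfy (5) for $\kappa'$. Set $U(z)=\ell u(z\sqrt{\kappa'}/\gamma)$. Then $U(0)=0$ and

$$
U(z)\le\tfrac12\min\{(1-2\epsilon)|z|^2,\ a\ell+(1-2\epsilon)d(z)^2\}. \tag{A.4}
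$$

Let $F_m$ be the function supplied by (F3), multiplied by $e^{-\epsilon z^2/2}$. The sub-mean inequality on unit discs gives

$$
|F_m(z)|\le C(1+|z|)^2\exp\Bigl\{\sup_{|w-z|\le1}U(w)+\epsilon y^2-\epsilon|z|^2/2\Bigr\}. \tag{A.5}
$$

Since $y^2\le\min\{|z|^2,d(z)^2\}$, (A.4) bounds the exponent by

$$
\tfrac12\min\{|z|^2,a\ell+d(z)^2\}-\epsilon|z|^2/2+C(1+|z|).
$$

The first term equals $Q_m(z)$ if $|z|\le\gamma/2$. Otherwise it is at most $Q_m(z)+o(\ell)\le Q_m(z)+\epsilon|z|^2/8$ for large $m$. This proves (A.2).

For (A.3), consider the set $\{\zeta:u(\zeta)<-1/2+\epsilon|\zeta|^2/8\}$. It is open and contains $S_{\kappa'}$. It also contains all sufficiently distant points within distance 1 of $S_{\kappa'}$, because $u\le(a+1)/2$ there. So it contains a neighborhood of $S_{\kappa'}$ of fixed width. Consequently $U(w)\le-\ell/2+\epsilon|w|^2/8$ whenever $d(w)\le2c\sqrt\ell$, for a small $c$. Reducing $c$ if necessary, we also have $y^2\le|z|^2/8$ whenever $d(z)\le c\sqrt\ell$. Now (A.5) gives (A.3).

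Next, take any $(G_m)\in\mathcal G$. By (A.2), $G_m\in\mathcal F$, so it corresponds to some $g_m$ under (F1). By (A.3), the third term of $\Delta(g_m)$ is at most $Ce^{-2c\gamma^2}$. By (A.1) and (A.2), the second term is at most

$$
C\int\sup_{|\theta|\ge\gamma}\min\bigl(1,e^{|z|^2-|z-\theta|^2}\bigr)\,e^{-2c|z|^2}dA,
$$

which tends to zero by dominated convergence. The transform of the identity function is $z$, so

$$
\Delta(g_m)=\|G_m-z\|^2+o(1). \tag{A.6}
$$

Finally, $|F_m(z)|\le Ce^{(1/2-c)|z|^2}$. By Montel's theorem and dominated convergence, every subsequence has a further subsequence along which $F_m\to F$ in $\mathcal F$, with $F(0)=1$. Given $\eta>0$, (F2) provides a finite linear combination $T$ of the operators $T_w$ such that $\|TF-z\|^2<\eta$. Applying (A.6) to $G_m=TF_m$ gives $\limsup\inf_g\Delta(g)\le\eta$ along the further subsequence. As $\eta$ and the original subsequence were arbitrary, $\inf_g\Delta(g)\to0$. ∎

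### Proof of Theorem 1(b)

We show that a few well-separated interactions can imitate a small shift in every cell. Put

$$
p_m=\frac{s}{m\gamma^5},\qquad M=\frac{s}{\sqrt m\,\gamma^6}=\frac{e^{\ell/2}}{\gamma^6},\qquad J=\{\theta:\gamma\le|\theta|\le\gamma^2\}.
$$

Let $\nu_*$ place mass $1-p_m$ at zero and spread mass $p_m/2$ uniformly over $J$. Let $f_*=\nu_**\varphi$ and $\psi(x)=x\varphi(x)$. We claim that there are signed measures $\Lambda_m$ on $J$, of total variation at most $M$, such that $\psi_m=\Lambda_m*\varphi$ satisfies

$$
\int(\psi_m-\psi)^2/f_*\to0. \tag{A.7}
$$

Suppose not. Along a subsequence, $\psi$ is then at distance at least $\eta>0$ in $L^2(1/f_*)$ from the convex set of these convolutions. The separation theorem gives real functions $g_m$ with $\int g_m^2f_*=1$ whose transforms satisfy

$$
G_m'(0)-M\sup_J|G_m|\ge\eta.
$$

For large $m$, $\mathrm E_0g_m^2\le2$. Since $G_m'(0)=\mathrm E_0\{Xg_m(X)\}$, we obtain

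$$
\eta\le G_m'(0)\le\sqrt2,\qquad \sup_J|G_m|\le\sqrt2/M,\qquad |G_m(z)|^2\le2e^{|z|^2}. \tag{A.8}
$$

Also $\int_J\mathrm E_\theta g_m^2\,d\theta\le4\gamma^2/p_m$, so each unit interval in $J$ contains a $\theta$ with $\mathrm E_\theta g_m^2\le4\gamma^2/p_m$. With $d(z)$ as before, (A.1) gives

$$
|G_m(z)|^2\le4\gamma^7(m/s)\,e^{\{d(z)+1\}^2}\qquad\text{for }|z|\le\gamma^2. \tag{A.9}
$$

Define the entire function $H_m(z)=\{G_m(z)-G_m(-z)\}/(2z)$, and put $u_m(\zeta)=\ell^{-1}\log|H_m(\zeta\sqrt\ell)|$. Use (A.8) and (A.9), together with the maximum principle for $H_m$ on the unit disc. They show that the $u_m$ are locally uniformly bounded above, that $u_m(0)\to0$, and that $\limsup u_m\le Q_{\kappa,a}$. They also give $u_m\le-1/2+o(1)$ uniformly on bounded subsets of $S_\kappa$. By (F4) and continuity of $Q_{\kappa,a}$, the regularized upper limit $u$ is subharmonic, with $u(0)=0$ and $u\le Q_{\kappa,a}$.

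To check that regularization preserves the bound on the slits, fix a real $x$ with $x^2>\kappa$. Take a disc centered at $x$ whose real diameter lies in $S_\kappa$. On each half-disc, let $\omega$ be the harmonic measure of the semicircle. The maximum principle gives $u_m\le-1/2+o(1)+C\omega$. Since $\omega$ is continuous in the open disc and vanishes on the diameter, $u(x)\le-1/2$. Every $\kappa'>\kappa$ is therefore feasible, contradicting $\kappa<\kappa^*(a)$. This proves (A.7). Because $\psi$ is odd and $f_*$ is even, we may take $\Lambda_m$ odd.

We now construct priors indexed by $h=(h_1,h_2)$. For $|h_1|\le\gamma/2$, take the nonnegative measure

$$
\nu_*+m^{-1/2}\{(\gamma/2)|\Lambda_m|+h_1\Lambda_m\}.
$$

Its total mass does not depend on $h_1$, and its mass on $J$ is at most $p_m$. Add mass at zero to obtain a probability measure $\nu_{h_1}$. Draw the $e_j\theta_j$ independently from $\nu_{h_1}$, and choose the $\alpha_j$ so that

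$$
\alpha_j+\rho\tau\theta_j=e_jh_2\sigma\{m(n_0+n_1)\}^{-1/2}.
$$

By Markov's inequality, the parameter lies in $\Theta(s/\gamma,\gamma)$ with probability at least $1-\gamma^{-4}$.

The variable $m^{-1/2}\sum_je_j\theta_j$ has variance at most $p_m\gamma^4\to0$. Its mean is $h_1\int x\psi_m$, which tends to $h_1$ by (A.7) and Cauchy–Schwarz, since $\int x^2f_*\le1+p_m\gamma^4$. Hence, for fixed $h$,

$$
\delta/\sqrt V=\sqrt{1-\rho}\,h_2-\sqrt\rho\,h_1+o_p(1). \tag{A.10}
$$

Under this prior, the $e_jX_j$ are independent with density $f_0(1+h_1\xi_m/\sqrt m)$, where $f_0=\nu_0*\varphi\ge f_*$ and $\xi_m=\psi_m/f_0$. For large $m$ we have $\varphi/f_0\le2$, so

$$
\int x^2(\varphi/f_0-1)^2f_0\le\int x^2|\varphi-f_0|\le p_m(2+\gamma^4)\to0.
$$

With (A.7), this gives $\int\{\xi_m(x)-x\}^2f_0\to0$. Under $f_0$, therefore, $\xi_m(X)$ has mean zero and converges to $N(0,1)$ in distribution and in second moment. Its squares are uniformly integrable. Lindeberg's theorem and a Taylor expansion give the log-likelihood ratio $h_1Z_{1m}-h_1^2/2+o_p(1)$, with $Z_{1m}$ asymptotically standard normal.

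The pooled cell averages are independent of the $X_j$ and form an exact normal shift experiment in $h_2$ with unit information. The within-cell residuals are independent of both and ancillary. So (F5) applies with $b=(-\sqrt\rho,\sqrt{1-\rho})'$.

The loss is bounded and Lipschitz. Neither the remainder in (A.10) nor the prior mass outside $\Theta(s/\gamma,\gamma)$ affects the limit, and the stated bound follows. For the last assertion, let $B\to\infty$ and recall that the local estimator has constant risk $V$. ∎

### Proof of Theorem 2

Monotonicity follows from (5). By rescaling, $\kappa$ is feasible exactly when some subharmonic $u$ has $u(0)=0$, $u\le Q_{1,a/\kappa}$, and $u\le-L$ on $S_1$, where $L=1/(2\kappa)$. We work on the strip $D=\{w=p+iq:0<p<\pi/2\}$.

**The lower bound $1/\pi$.** Define

$$
z(w)=\frac{\cos w}{\cos(w/2)},\qquad \Phi(w)=-\frac\pi2+w+\sin w-\tan\frac w2. \tag{A.11}
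$$

The line $p=0$ maps onto $[1,\infty)$. Also $z(\pi/2)=0$ and $z'(\pi/2)=-\sqrt2$. With $K=\cosh q+\cos p$, direct calculation gives

$$
\operatorname{Re}\Phi=-\pi/2+p+(\cosh q-1/K)\sin p\ \ge\ -\pi/2, \tag{A.12}
$$

$$
\frac{|z|^2}2-\operatorname{Re}\Phi=(1-\sin p)\Bigl(\cosh q+\frac{1+2\sin p}{K}\Bigr)+\Bigl(\frac\pi2-p-\cos p\Bigr)\ge0. \tag{A.13}
$$

Equality holds in (A.12) on $p=0$. The expression in (A.13) vanishes with its gradient on $p=\pi/2$.

Suppose $u$ is subharmonic with $u(0)=0$, $u\le|z|^2/2$, and $u\le-L$ on $S_1$, where $L>\pi/2$. For either sign, the function

$$
u(\pm z(w))-\operatorname{Re}\Phi(w)+(2L/\pi-1)(\pi/2-p)
$$

is subharmonic on $D$, nonpositive on its boundary, and at most $Ce^{|q|}$. The strip has width $\pi/2$, so the Phragmén–Lindelöf principle makes it nonpositive throughout.

Near $w=\pi/2$ we have $\pi/2-p=x/\sqrt2+O(|z|^2)$. Use the preceding bound and (A.13) where $p<\pi/2$, and use $u\le|z|^2/2$ elsewhere. This gives $u(z)\le C|z|^2-c|x|$ near zero. The mean of $u$ over a small circle is then negative, contradicting $u(0)=0$. Hence $\kappa^*(a)\ge1/\pi$ for every $a$.

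**A gluing construction.** The following step will be used twice. Suppose $z(w)$ maps $D$ conformally onto a domain $\Omega$ in the right half-plane. Suppose $\Omega$ is bounded by the slit $[1,\infty)$, the image of $p=0$, and a regular analytic curve $\Gamma$ through zero, the image of $p=\pi/2$. Let $Q$ be $|z|^2/2$ or $y^2/2$.

Let $u$ be harmonic and at least $-L$ on $\Omega$, with boundary value $-L$ on the slit. Suppose it is smooth up to $\Gamma$ and agrees there with $Q$ to first order. Extend it evenly to $-\Omega$, by $-L$ on $S_1$, and by $Q$ elsewhere.

The extension is subharmonic. Off $S_1$ it has a locally Lipschitz gradient and a nonnegative Laplacian almost everywhere. On $S_1$ it is continuous and attains its minimum, so the sub-mean inequality holds there too.

**The limit $a\to\infty$.** The map in (A.11) equals $2t-1/t$ with $t=\cos(w/2)$. It is injective on $0<p<\pi$, because $t$ is injective there with $\operatorname{Re}t>0$. On $D$ its real part is $(2-|t|^{-2})\operatorname{Re}t>0$, and it tends to infinity with $|q|$.

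By (A.12) and (A.13), gluing applies to $\operatorname{Re}\Phi\circ z^{-1}$. It gives a subharmonic $u$ with $u(0)=0$, $-\pi/2\le u\le|z|^2/2$, and $u=-\pi/2$ on $S_1$. Since $\Phi'/z'=-z\cot(w/2)$, we also have $|\nabla u|\le C|z|$ almost everywhere on $|z|\ge2$.

Take a smooth $\chi_0:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. For large $N$ and fixed $\epsilon\in(0,1)$, set

$$
\chi(z)=\chi_0(\log|z|/\log N),\qquad \tilde u=(1-\epsilon)\chi u+\epsilon(y^2/2-x^2/4).
$$

By the product rule, the distributional Laplacian of $\chi u$ is at least $-C/\log N$. The last term of $\tilde u$ has Laplacian $\epsilon/2$. Thus $\tilde u$ is subharmonic for large $N$.

Moreover, $\tilde u(0)=0$ and $\tilde u\le\frac12\min(|z|^2,N^4+y^2)\le Q_{1,N^4}$. If $\epsilon N^2\ge2\pi$, then $\tilde u\le-(1-\epsilon)\pi/2$ on all of $S_1$. So $1/\{(1-\epsilon)\pi\}$ is feasible for some finite $a$. This proves $\lim_{a\to\infty}\kappa^*(a)=\kappa^*(\infty)=1/\pi$.

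**The upper bound at $a=0$.** Now take

$$
z(w)=w\cot w,\qquad \Phi(w)=-\frac{\pi^2}8+\frac\pi4(w+\cot w-w\cot^2w),
$$

so that $\Phi'/z'=-(\pi/2)\cot w$. On the boundary of $D$,

$$
z(iq)=q\coth q,\qquad z(\pi/2+iq)=q\tanh q-i(\pi/2)\tanh q.
$$

The second formula defines $\Gamma$. Let $\Omega$ be the region to its right, with $[1,\infty)$ removed. The boundary of the lower half of $D$ maps injectively onto that of the upper half of $\Omega$, and $z=iw+o(1)$ as $q\to-\infty$. By the argument principle and reflection, $z$ maps $D$ conformally onto $\Omega$.

The function $\operatorname{Re}\Phi\circ z^{-1}$ is bounded and equals $-\pi^2/8$ on the slit. On $\Gamma$ it equals $y^2/2$ and has gradient $(0,y)$. By the minimum principle it is at least $-\pi^2/8$. Its $x$-derivative is $-(\pi/2)\operatorname{Re}\cot w<0$, so it is at most $y^2/2$. Gluing gives a subharmonic $u_0\le y^2/2$ with $u_0(0)=0$ and $u_0=-\pi^2/8$ on $S_1$. Hence $\kappa^*(0)\le4/\pi^2$.

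To make the inequality strict, we deform $u_0$. Take two small closed discs about $\pm i/3$ that lie in $|z|<3/4$ and avoid the real axis and the closures of $\pm\Omega$. Let $\chi:\mathbb C\to[0,1]$ be smooth, equal to 0 near $\pm i/3$, and equal to 1 outside the discs. For small $\epsilon>0$, put

$$
r(z)=\frac{4z^3}{(z^2+1/9)^2},\qquad \Psi(z)=(1-\epsilon)z+\epsilon\chi(z)r(z),\qquad u=u_0\circ\Psi.
$$

Outside the discs, $\Psi$ is holomorphic. Near the discs, $u=(\operatorname{Im}\Psi)^2/2$ has Laplacian $1+O(\epsilon)$. So $u$ is subharmonic, and $u(0)=0$.

On the real axis $\Psi$ is odd and increasing, and $\Psi(1)>1$ because $r(1)=3.24$. Therefore $u=-\pi^2/8$ on $S_{x_0^2}$, where $x_0=\Psi^{-1}(1)<1$ and $x_0\to1$ as $\epsilon\to0$.

It remains to show that $u\le Q_{x_0^2,0}$. Write $\operatorname{Im}\Psi=y(1-\epsilon+\epsilon k)$, where $k=\operatorname{Im}(\chi r)/y$ extends to a bounded continuous function. On the imaginary axis, $k\le0$.

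We also have $k\le0$ for $|z|\ge3/4$. By symmetry it is enough to take $\vartheta=\arg z\in[0,\pi/2]$. Since $1/(9|z|^2)<1/5$, we have $-\arg\{1+1/(9z^2)\}\in[0,\vartheta/2]$, and hence $\arg r\in[-\vartheta,0]$.

Thus $\{k\ge1\}$ is a compact subset of $\{0<|x|<3/4\}$. Off this set, $|\operatorname{Im}\Psi|\le|y|$ for small $\epsilon$. On it, $(\operatorname{Im}\Psi)^2\le y^2+C\epsilon$. For small $\epsilon$ it follows that, everywhere,

$$
u\le\tfrac12(\operatorname{Im}\Psi)^2\le\tfrac12\bigl[y^2+\min\{x^2,(x_0-|x|)_+^2\}\bigr]=Q_{x_0^2,0}.
$$

The function $(4/\pi^2)u(\pi z/2)$ satisfies (5) with $a=0$ and $\kappa=4x_0^2/\pi^2<4/\pi^2$. ∎

### Proof of Proposition 3

When all interactions are null, independence of the pooled averages and the $X_j$ gives

$$
\mathrm E(\widehat\delta_g-\delta)^2/V=1-\rho+\rho\,\mathrm E_0\{X-g(X)\}^2\ge1-2\rho\,\mathrm E_0\{Xg(X)\}.
$$

The assumed gain therefore implies $g\in L^2(\varphi)$ and $\mathrm E_0\{Xg(X)\}\ge c$ for large $m$.

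Set $\theta_j=e_j\gamma$ in $s$ cells and $\theta_j=0$ in the others. The squared bias divided by $V$ is then $\rho e^\ell\{\mathrm E_\gamma g(X)\}^2$. Because $g$ is odd and $xg(x)\ge0$,

$$
\mathrm E_\gamma g(X)=e^{-\gamma^2/2}\,\mathrm E_0\{g(X)\sinh(\gamma X)\}\ge c\gamma e^{-\gamma^2/2}.
$$

The relative squared bias is at least $c\gamma^2e^{\ell-\gamma^2}$, which proves (a).

For GC-lasso, $\lambda\ge\mathrm E_0\{Xg(X)\}\ge c$. Hence

$$
\mathrm E_\gamma g(X)\ge\int_\gamma^{\gamma+1}g(x)\{\varphi(x-\gamma)-\varphi(x+\gamma)\}\,dx\ge c/\gamma.
$$

The relative squared bias is at least $cs^2/(m\gamma^2)$, which proves (b).

For test-then-pool with $t=\sqrt\gamma$, we have $|g|\le\sqrt\gamma$. Also $\mathrm P_\theta\{g(X)\ne0\}\le e^{-(\gamma-\sqrt\gamma)^2/2}$ for $|\theta|\ge\gamma$. All three terms of (3) therefore tend to zero when $\kappa>1$. The same bounds cover the case of bounded $s^2/m$ mentioned in Section 2. ∎
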